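\documentclass[11pt]{article}
\usepackage[a4paper,margin=24mm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\DeclareMathOperator{\Cost}{Cost}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\step}[1]{\par\medskip\noindent\emph{\textbf{#1}}\par\nopagebreak\noindent}

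\title{Minimax Complexity Analysis of Nested Simulation\\
for the Value-at-Risk across Confidence Levels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{center}
\begin{minipage}{.85\linewidth}
\small
{\bf Abstract.}
The multilevel value-at-risk schemes analyzed by Cr\'epey, Frikha, Louzi and Pag\`es (2024) cost $O(\eps^{-5/2})$, and their simulations do not depend on the confidence level. We determine how far an adaptive black-box algorithm can lower this cost, in the minimax sense, when many confidence levels are needed. For the whole value-at-risk curve under the integrated quantile loss, with Gaussian inner noise of known variance and a Sobolev ball of loss distributions, we find the exact asymptotic cost. Adaptivity improves neither its exponent nor its constant. The optimal limiting allocation is unique, and it is a multilevel hierarchy that is not geometric. For an arbitrary set of confidence levels away from $0$ and $1$, assuming a Lipschitz and locally positive density, a first order bias and bounded conditional moments of order $2+\delta$, we find the cost up to constants. It ranges from $\eps^{-2}|\ln\eps|^2$ for one point to $\eps^{-5/2}$ for an interval.
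\end{minipage}
\end{center}

\section*{Introduction}

When a financial loss is a conditional expectation, plain nested simulation computes its value-at-risk (VaR) to accuracy $\eps$ at cost $O(\eps^{-3})$~\cite{GJ}. Multilevel stochastic approximation lowers this to $O(\eps^{-5/2})$~\cite{CFL}. Cr\'epey, Frikha, Louzi and Pag\`es~\cite{CFLP} prove central limit theorems for this scheme and for its averaged version, and they end by pointing to the gap with the canonical order $\eps^{-2}$. Adaptive refinement of the scenarios that lie near the VaR, in the spirit of~\cite{BDM,GH}, has since given $O(\eps^{-2}|\ln\eps|^{5/2})$~\cite{CFLS}.

These two budgets do not buy the same information. The sample sizes of~\cite{CFLP} do not involve the confidence level $\alpha$, so one set of simulations serves every $\alpha$. Adaptive refinement spends its effort near one quantile. We ask how much of the gain survives when several confidence levels are required, and we obtain two answers.

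The first concerns the whole VaR curve. We measure the error by the excess of the objective function minimized in~\cite{CFLP}, integrated over $\alpha$. Suppose that the inner noise is Gaussian with known variance $\sigma^2$, and that the derivative of the loss density lies within $L^2$-distance $R$ of that of a reference density. Then the minimax cost among all adaptive algorithms is equivalent to
\[
\frac{5^{5/4}\kappa_2}{4\pi}\,\sigma^2\sqrt R\;\eps^{-5/2},
\qquad 5.12\leq\kappa_2\leq5.35,
\]
and sample sizes fixed in advance attain it (Theorem~\ref{thm:curve}, which also covers higher smoothness). The constant $\kappa_2$ is the value of a convex problem over all ways of spreading the budget among inner sample sizes. Its solution is a discrete hierarchy with a finest level, whose successive ratios tend to $1$ (Theorem~\ref{thm:design}). In this problem, the exponent of~\cite{CFLP} and its non-adaptive multilevel structure are thus optimal, while its geometric spacing is not.

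The second answer concerns the mean square error at each point of an arbitrary set $A$ of confidence levels away from $0$ and $1$. The noise may now be non-Gaussian and scenario dependent, with bounded conditional moments of order $2+\delta$. The density is Lipschitz and positive near the quantiles, and the bias is of first order. Uniformly in $A$, the minimax cost is of order $\eps^{-2}\Gamma^2$, where $\Gamma$ is computed by a one-line recursion on the dyadic tree of $A$ down to scale $\sqrt\eps$ (Theorem~\ref{thm:set}). The order $\eps^{-2}$ is never reached, and about $\eps^{-1/2}$ equally spaced confidence levels already force $\eps^{-5/2}$.

\medskip
A \emph{model} consists of independent risk factors $Y,Z$ and a measurable cash flow function $\varphi$ with $\varphi(Y,Z)\in L^1(\PP)$. As in~\cite{CFLP}, the loss and its nested approximations are
\[
X_0=\E[\varphi(Y,Z)|Y],
\qquad
X_h=\frac1K\sum_{i=1}^K\varphi(Y,Z^{(i)}),\quad h=\frac1K,
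\]
with $Z^{(i)}$ independent copies of $Z$. We write $F$ and $f$ for the cdf and pdf of $X_0$. The VaR $\xi_\alpha=F^{-1}(\alpha)$ minimizes $V_\alpha(\xi)=\xi+(1-\alpha)^{-1}\E[(X_0-\xi)^+]$.

At each step, an \emph{algorithm} selects one of the i.i.d.\ scenarios $Y_1,Y_2,\dots$, new or already used, and observes $\varphi(Y_s,Z)$ for a fresh copy of $Z$. Its choices, its number of steps $T$ and its output may depend on all past observations, on auxiliary randomness and on the parameters of the model class. Its \emph{cost} is the supremum of $\E[T]$ over the class. We denote by $K_s$ the final number of observations of scenario $s$ and by $\bar X_s$ their mean, so that $T=\sum_sK_s$. The algorithm is \emph{prescribed} if the $K_s$ are deterministic, as for the four schemes of~\cite{CFLP}. Our lower bounds remain true if the algorithm also sees the risk factors and reuses the draws of $Z$ across scenarios (Lemma~\ref{lmm:hide}). They do require $\varphi$ to be a black box.

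\medskip
Section~\ref{sec:curve} treats the VaR curve and Section~\ref{sec:set} treats general sets of confidence levels. Section~\ref{sec:case} compares the optimum with the geometric multilevel estimator. The longer proofs are in the appendices.

\section{The Value-at-Risk Curve}
\label{sec:curve}

We assess a measurable curve $\hat\xi\colon(0,1)\to\R$ by
\begin{equation}\label{eq:loss}
\mathcal{R}(\hat\xi)=2\int_0^1(1-\alpha)\big(V_\alpha(\hat\xi_\alpha)-V_\alpha(\xi_\alpha)\big)\dd\alpha .
\end{equation}
If $\hat\xi$ is the quantile function of a cdf $\hat F$, then $\mathcal{R}(\hat\xi)=\|\hat F-F\|_2^2$, where $\|\cdot\|_2$ is the norm of $L^2(\R)$ (Lemma~\ref{lmm:loss}).

Fix $\sigma,R>0$, an integer $r\geq2$ and a reference cdf $F_\circ$ with finite variance, a continuous positive pdf $f_\circ$ and a weak derivative $F_\circ^{(r)}\in L^2(\R)$.

\begin{assumption}\label{asp:gauss}
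Given $Y$, the law of $\varphi(Y,Z)$ is $\mathcal N(X_0,\sigma^2)$. Moreover,
\[
\tfrac12f_\circ\leq f\leq2f_\circ
\quad\text{and}\quad
\|F^{(r)}-F_\circ^{(r)}\|_2\leq R .
\]
\end{assumption}

The case $r=2$ corresponds to the first order bias expansion $F_{X_h}-F\approx hv$ of~\cite{CFLP}, since here $v=\sigma^2F''/2$.

\subsection{Optimal Design Analysis}

A \emph{design} is a probability measure $\nu$ on $(0,\infty)$. Given a frequency cutoff $W$, it assigns the share $\nu(\mathrm{d}t)$ of the budget to scenarios with $\sigma^2W^2/t$ inner samples. Thus $t$ is a rescaled bias parameter. Let $k(u)=(1-u^r)^+$ and
\begin{equation}\label{eq:kappa}
\cI_\nu(u)=\int t\e^{-tu^2}\nu(\mathrm{d}t),
\qquad
\cV(\nu)=\int_0^1\frac{k(u)^2}{u^2\,\cI_\nu(u)}\dd u,
\qquad
\kappa_r=\inf_\nu\cV(\nu).
\end{equation}
Up to scaling, $\cI_\nu(u)$ is the information collected on the frequency $uW$ of $f$, and $\cV(\nu)$ is the integrated variance of the estimator built in Appendix~\ref{prf:curve}.

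\begin{theorem}\label{thm:design}
Let $r\geq2$ be an integer.
\begin{enumerate}[(i)]
\item One has $0<\kappa_r<\infty$, and $\cV$ has a unique minimizer. It is of the form $\nu_\star=\sum_{\ell\geq1}p_\ell\delta_{t_\ell}$, with all $p_\ell>0$ and $0<t_1<t_2<\dots\to\infty$.
\item The function $a(u)=k(u)/(u^2\cI_{\nu_\star}(u))$ satisfies
\begin{gather}
D(t):=t\int_0^1a(u)^2u^2\e^{-tu^2}\dd u\leq\kappa_r,\quad t>0,\label{eq:equiv}\\
\int_0^1(1-u^r)a(u)\dd u=\kappa_r,
\qquad
\int_0^1u^ra(u)\dd u=\frac{\kappa_r}{2r}.\label{eq:moments}
\end{gather}
\item The function $t\mapsto\sum_{t_\ell\leq t}p_\ell t_\ell$ is regularly varying at infinity with index $\frac34$, and $t_{\ell+1}/t_\ell\to1$.
\item One has $5.12\leq\kappa_2\leq5.35$.
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix~\ref{prf:design}.
\end{proof}

\begin{remark}
\begin{enumerate}[(i)]
\item No level structure is imposed in \eqref{eq:kappa}: it results from optimality. Our levels are indexed from fine to coarse, and level $\ell$ receives a number of scenarios proportional to $p_\ell t_\ell$. The index $\frac34$ is therefore the exponent of the allocation $N_\ell\propto h_\ell^{3/4}$ in~\cite[Theorem~4.1]{CFLP}. On the other hand, no geometric sequence supports $\nu_\star$.
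\item Condition \eqref{eq:equiv} is of the Kiefer--Wolfowitz type~\cite{KW}. It says that no inner sample size yields more weighted information per unit of cost than the sizes used by $\nu_\star$.
\item For $r=2$, the explicit design proportional to $t^{-1}(t-\frac32)^{-1/4}\one_{t>3/2}\dd t$ is within $5\%$ of the optimum, as the proof of (iv) shows.
\end{enumerate}
\end{remark}

\subsection{Complexity Analysis}

Let $\Cost^{\rm ad}(\eps)$ be the infimum of the costs of the algorithms such that $\E[\mathcal R(\hat\xi)]\leq\eps^2$ in every model satisfying Assumption~\ref{asp:gauss}. Let $\Cost^{\rm pr}(\eps)$ be the same infimum over prescribed algorithms.

\begin{theorem}\label{thm:curve}
Over the Gaussian class of Assumption~\ref{asp:gauss}, as $\eps\downarrow0$,
\[
\Cost^{\rm ad}(\eps)\sim\Cost^{\rm pr}(\eps)\sim
B(\eps):=\frac{2r+1}{2r}\,\frac{\kappa_r\sigma^2}{\pi}\,\big((2r+1)R^2\big)^{\frac1{2r}}\,\eps^{-2-\frac1r}.
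\]
For $r=2$, $B(\eps)=c\,\sigma^2\sqrt R\,\eps^{-5/2}$ with $c=5^{5/4}\kappa_2/(4\pi)\in(3.04,3.19)$.
\end{theorem}

\begin{proof}
See Appendix~\ref{prf:curve}.
\end{proof}

\begin{remark}
\begin{enumerate}[(i)]
\item The cost $B(\eps)$ does not depend on $F_\circ$. The lower bound holds around every reference law, and it uses only smooth compactly supported perturbations of it.
\item An adaptive algorithm can steer each scenario towards a favorable final state $(K_s,\bar X_s)$. The proof weights the Fisher information so that every state yields at most the same amount per inner sample, see \eqref{eq:pointwise}. Spreading the perturbation in space removes the advantage of choosing $\bar X_s$, and \eqref{eq:equiv} removes that of choosing $K_s$.
\item The theorem is a minimax statement. It does not prevent a faster rate at one smoother model, for instance by Richardson--Romberg extrapolation~\cite{LP}. The case $r>2$ quantifies what additional smoothness allows.
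\end{enumerate}
\end{remark}

\begin{remark}
\begin{enumerate}[(i)]
\item The closest work on whole distributions that we know of is~\cite{Rep}. It studies the replication counts needed to estimate a law of means that may have atoms, with one-batch upper bounds and lower bounds that allow any number of batches. As far as we know, it concerns rates. We are not aware of an earlier exact constant against adaptive sampling, or of a description of the optimal hierarchy. The tuning of geometric multilevel nested estimators is studied in~\cite{Opt}.
\item The filter $k$ and the Gaussian prior in the proof are Pinsker's~\cite{Pin}. The use of the van Trees inequality for minimax constants follows~\cite{BL,GL}. Our estimator weights the scenarios as in the heteroscedastic deconvolution of Delaigle and Meister~\cite{DM}.
\item Belitser~\cite{Bel} optimizes Pinsker's bound under a budget in a sequence model, where measurements are assigned freely to the coordinates. Here every scenario informs a whole band of frequencies, only Laplace transforms $\cI_\nu$ are feasible, and the allocation may be sequential.
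\end{enumerate}
\end{remark}

\section{The Value-at-Risk on a Set of Confidence Levels}
\label{sec:set}

Fix $\alpha_0\in(0,\frac12)$, $\delta>0$ and $\Lambda\geq1$. The next conditions are quantitative counterparts of those of~\cite{CFLP}. They are stronger in that the moment bound is conditional and the bias bound is uniform in space.

\begin{assumption}\label{asp:gen}\
\begin{enumerate}[(i)]
\item $\E[|\varphi(Y,Z)-X_0|^{2+\delta}\,|\,Y]\leq\Lambda$ almost surely.
\item The pdf $f$ is $\Lambda$-Lipschitz, $f\geq\Lambda^{-1}$ on $[\xi_{\alpha_0}-1,\xi_{1-\alpha_0}+1]$, and $|\xi_{\alpha_0}|\vee|\xi_{1-\alpha_0}|\leq\Lambda$.
\item $\|F_{X_h}-F\|_\infty\leq\Lambda h$ for all $h=1/K$, $K\geq1$.
\end{enumerate}
\end{assumption}

\subsection{Optimal Design Analysis}

Let $A\subset[\alpha_0,1-\alpha_0]$ be non-empty. The dyadic intervals of generation $j$ are the $[i2^{-j},(i+1)2^{-j})$, $0\leq i<2^j$. Let $n_j(A)$ be the number of those that meet $A$. Let $\cT_n$ be the tree of the dyadic intervals of generations $0,\dots,n$ that meet $A$. Starting from the leaves, where the sum is empty, define
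\begin{equation}\label{eq:Gamma}
\gamma(I)=1+\bigg(\sum_{I'\in\cT_n\text{ child of }I}\gamma(I')^2\bigg)^{\frac12},
\qquad
\Gamma_n(A)=\gamma\big([0,1)\big).
\end{equation}

\begin{lemma}\label{lmm:Gamma}
It holds that
\begin{equation}\label{eq:alloc}
\Gamma_n(A)^2=\min\bigg\{\sum_{I\in\cT_n}b_I\colon\ b_I>0,\ \sum_{I\in\cT_n,\,I\ni\alpha}\frac1{b_I}\leq1\ \text{ for all }\alpha\in A\bigg\}.
\end{equation}
Moreover, $\Gamma_{n+1}(A)\leq(1+\sqrt2)\Gamma_n(A)$ and
\begin{equation}\label{eq:cover}
\max_{0\leq j\leq n}(n-j+1)\sqrt{n_j(A)}\leq\Gamma_n(A)\leq\sum_{j=0}^n\sqrt{n_j(A)}.
\end{equation}
\end{lemma}

\begin{proof}
We prove \eqref{eq:alloc} for each subtree, by induction from the leaves. If its root receives $b=1/x$, the least total is $1/x+S/(1-x)$, where $S$ is the sum in \eqref{eq:Gamma}. The minimum over $x$ is $(1+\sqrt S)^2$. Adding a generation multiplies the values at the former leaves by at most $1+\sqrt2$, and this bound passes up the recursion. Next, $\Gamma_n(A)^2$ is at least the sum of $\gamma(I)^2$ over generation $j$, where $\gamma(I)\geq n-j+1$. Finally, $b_I=n_j(A)^{-1/2}\sum_{i\leq n}\sqrt{n_i(A)}$ on generation $j$ is feasible in \eqref{eq:alloc}.
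\end{proof}

\subsection{Complexity Analysis}

Let $\Cost(A,\eps)$ be the infimum of the costs of the algorithms that return $(\hat\xi_\alpha)_{\alpha\in A}$ with
\[
\sup_{\alpha\in A}\E[(\hat\xi_\alpha-\xi_\alpha)^2]\leq\eps^2
\]
in every model satisfying Assumption~\ref{asp:gen}.

\begin{theorem}\label{thm:set}
Let $\Lambda$ be large enough in terms of $\alpha_0$ and $\delta$. There exist $c,C,\eps_0>0$, depending only on $\alpha_0$, $\delta$ and $\Lambda$, such that, for every non-empty $A\subset[\alpha_0,1-\alpha_0]$ and every $\eps\in(0,\eps_0]$,
\[
c\,\eps^{-2}\,\Gamma_n(A)^2\leq\Cost(A,\eps)\leq C\,\eps^{-2}\,\Gamma_n(A)^2,
\qquad n=\lceil\log_4(1/\eps)\rceil .
\]
The lower bound already holds for the models of the class whose inner noise is $\mathcal N(0,1)$.
\end{theorem}

\begin{proof}
See Appendix~\ref{prf:set}.
\end{proof}

\begin{corollary}\label{crl:set}
Under the conditions of Theorem~\ref{thm:set}, $\Cost(A,\eps)$ has the orders given in Table~\ref{tbl:cost}. In the second and third rows, the constants do not depend on $m$.
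\end{corollary}

\begin{proof}
Apply \eqref{eq:cover}, where $2^n\asymp\eps^{-1/2}$. For the four types of sets, $n_j(A)$ is respectively bounded, of order $m\wedge2^j$, equal to $2^{j(\mathfrak d+o(1))}$, and of order $2^j$.
\end{proof}

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|}
\hline
Set $A$ of confidence levels & Order of $\Cost(A,\eps)$\\
\hline
Fixed finite set & $\eps^{-2}|\ln\eps|^2$\\
Regular grid of $[\alpha_0,1-\alpha_0]$ with $2\leq m\leq\eps^{-1/2}$ points & $m\,\eps^{-2}\big(1+|\ln(m\sqrt\eps)|\big)^2$\\
Regular grid of $[\alpha_0,1-\alpha_0]$ with $m\geq\eps^{-1/2}$ points & $\eps^{-5/2}$\\
Fixed set of box dimension $\mathfrak d$ & $\eps^{-2-\mathfrak d/2+o(1)}$\\
Fixed interval of positive length & $\eps^{-5/2}$\\
\hline
\end{tabular}
\caption{Minimax cost among adaptive algorithms under Assumption~\ref{asp:gen}.}
\label{tbl:cost}
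\end{table}

\begin{remark}
\begin{enumerate}[(i)]
\item Suppose that the sampling of a scheme does not use $\alpha$, and that the scheme is $\eps$-accurate over the class for each $\alpha$ in some interval. By the last row, its cost is at least of order $\eps^{-5/2}$. No change of learning rate, averaging or post-processing in the schemes of~\cite{CFLP} can avoid this.
\item For one threshold, Giles and Haji-Ali~\cite{GH} compute a loss probability at cost $O(\eps^{-2}|\ln\eps|^2)$. The first row gives this order for the VaR, with a matching lower bound. It is smaller by a factor $|\ln\eps|^{1/2}$ than the bound of~\cite{CFLS}, which concerns a recursive scheme under different assumptions. Our algorithm combines the refinement idea of~\cite{BDM,GH} with unbiased random truncation~\cite{RG}. What is new is the sharing of work along $\cT_n$ and the proof that it is optimal.
\item Wang et al.~\cite{Wang} state the order $\eps^{-5/2}$, up to subpolynomial factors, for the adaptive estimation of a single median under Gaussian noise. They control the density only within about $\sqrt\eps$ of the median. Under the global control of Assumption~\ref{asp:gen}, this exponent appears only through the size of $A$.
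\item Bounding the information of an interleaved experiment one scenario at a time is an idea of Lee and Valiant~\cite{LV}. Nguyen~\cite{Ng}, building on preprints of Dewasurendra cited there, combines it with multiscale perturbations and randomized screening for scalar convex functionals of the law of $X_0$.
\end{enumerate}
\end{remark}

\section{Financial Case Study}
\label{sec:case}

In the swap example of~\cite[Section~5]{CFLP}, $\varphi$ is linear and $(Y,Z)$ is Gaussian. The example is thus the center of a class as in Assumption~\ref{asp:gauss}, with $F_\circ$ Gaussian. The central limit theorem for the averaged multilevel scheme is driven by the fluctuations of multilevel sums of indicators, that is, of
\[
F^{\rm ML}(x)=\frac1{N_0}\sum_{i=1}^{N_0}\one_{X_{h_0}^{(i,0)}\leq x}
+\sum_{\ell=1}^L\frac1{N_\ell}\sum_{i=1}^{N_\ell}\Big(\one_{X_{h_\ell}^{(i,\ell)}\leq x}-\one_{X_{h_{\ell-1}}^{(i,\ell)}\leq x}\Big),
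\qquad h_\ell=h_0M^{-\ell}.
\]
The terms are independent, and the coarse mean of each pair uses the first inner samples of the fine one. The next result concerns this linear statistic, and not the recursion itself.

\begin{proposition}
Let $r=2$, and fix $h_0$ and an integer $M\geq2$. If $L,N_0,\dots,N_L$ are chosen so that $\E\|F^{\rm ML}-F\|_2^2\leq\eps^2$ throughout the class of Assumption~\ref{asp:gauss}, then, as $\eps\downarrow0$,
\[
\sum_{\ell=0}^L\frac{N_\ell}{h_\ell}\geq(1-o(1))\frac{c_M}{\kappa_2}B(\eps),
\qquad
c_M=\frac{\sqrt{\pi(M-1)}}{(1-M^{-1/4})^2}.
\]
The ratio $c_M/\kappa_2$ exceeds $5$ for every $M$. It exceeds $13$ for $M=2$, the value used in~\cite[Section~5]{CFLP}.
\end{proposition}

\begin{proof}
Take $\psi\in C_c^\infty(\R)$ with $\|\psi''\|_2=R$, oscillating fast enough that $|\psi'|\leq f_\circ/2$. Both $F_\circ\pm\psi$ are in the class, and one of them, say $F$, has $\|F''\|_2\geq R$. By Plancherel's identity, $\|F_{X_h}-F\|_2$ is positive and equivalent to $\sigma^2h\|F''\|_2/2$ as $h\downarrow0$. Hence $L\to\infty$ and, with $w^2=2/(\sigma^2h_L)$, the squared bias is at least $(1-o(1))R^2w^{-4}$.

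One term of level $\ell$ has integrated variance
\[
\E|X_{h_\ell}-X_{h_{\ell-1}}|-\|F_{X_{h_\ell}}-F_{X_{h_{\ell-1}}}\|_2^2\sim\sigma\sqrt{2(M-1)h_\ell/\pi}.
\]
By the Cauchy--Schwarz inequality, the product of the cost and the total integrated variance is at least $(1-o(1))c_M\sigma^2w/\pi$. Therefore
\[
\eps^2\geq(1-o(1))\Big(\frac{R^2}{w^4}+\frac{c_M\sigma^2w}{\pi\sum_\ell N_\ell/h_\ell}\Big),
\]
and minimizing over $w$ gives the bound. The derivative of $c_M$ has the sign of $M^{5/4}-2M+1$, which changes only once on $(1,\infty)$, between $13$ and $14$. Finally, $c_{13}\wedge c_{14}>27.3$, $c_2>70$ and $\kappa_2\leq5.35$.
\end{proof}

\section*{Conclusion}

On the classes studied here, the room for improving the complexity $\eps^{-5/2}$ of~\cite{CFLP} is set by the confidence levels to be served. Under Assumption~\ref{asp:gen}, it is given up to constants by $\Gamma_n(A)$, and it disappears for an interval. For the whole curve under Assumption~\ref{asp:gauss}, a prescribed multilevel design is optimal including the constant.

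The exact constant is proved only for Gaussian inner noise of known constant variance. When the variance depends on the scenario, adaptivity may help by learning it, and the constant remains to be found. Confidence bands that hold simultaneously over $A$ are not treated either.

\appendix

\section{Auxiliary Results}

The first lemma is a form of the classical relation between the quantile score and the continuous ranked probability score~\cite{GR}.

\begin{lemma}\label{lmm:loss}
Let $F$ be continuous and increasing with finite mean. Given a measurable curve $\hat\xi$, let $\hat F(x)$ be the Lebesgue measure of $S_x=\{\alpha\colon\hat\xi_\alpha\leq x\}$. Then $\mathcal R(\hat\xi)\geq\|\hat F-F\|_2^2$, with equality if $\hat\xi$ is non-decreasing. Conversely, any function $G\in\one_{[0,\infty)}+L^2(\R)$ determines, without knowledge of $F$, a curve with $\mathcal R(\hat\xi)\leq\|G-F\|_2^2$.
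\end{lemma}

\begin{proof}
Since $(1-\alpha)V_\alpha'=F-\alpha$, Tonelli's theorem gives
\[
\mathcal R(\hat\xi)=\int_\R\int_{S_x\triangle(0,F(x)]}2|F(x)-\alpha|\dd\alpha\dd x .
\]
The symmetric difference has measure at least $|\hat F(x)-F(x)|$ on one side of $F(x)$. The inner integral is thus at least $(\hat F(x)-F(x))^2$, with equality when $S_x$ is an initial interval. For the converse, project $G$ onto the closed convex set of the cdf in $\one_{[0,\infty)}+L^2(\R)$, which contains $F$, and take the quantile function.
\end{proof}

In the next two lemmas, the inner noise is $\mathcal N(0,\sigma^2)$ and $g_K$ is the pdf of $\mathcal N(0,\sigma^2/K)$. Let $F_\circ$ have a continuous positive pdf $f_\circ$. Consider finitely many $\psi_i\in C_c^\infty(\R)$ and the cdf $F_\theta=F_\circ+\sum_i\theta_i\psi_i$, for $\theta$ in an open set $\Theta$ on which $f_\theta:=F_\theta'\geq f_\circ/2$. Set
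\[
\mathsf M_i(K,x)=\frac{(\psi_i'*g_K)(x)}{(f_\theta*g_K)(x)}=\frac{(\psi_i*g_K')(x)}{(f_\theta*g_K)(x)} .
\]
This is the conditional mean of $(\psi_i'/f_\theta)(X_0)$ given $K$ observations with mean $x$. In particular, it is bounded uniformly in $\theta$, $K$ and $x$.

\begin{lemma}\label{lmm:trees}
Let $\theta$ have a pdf $p$ such that $\sqrt p$ is Lipschitz with compact support in $\Theta$. Let $\tau\in C^1(\Theta)$, and let $\hat\tau$ be the output of an algorithm run under $F_\theta$, with $\E[T]<\infty$. For every vector $v$,
\[
\big(\E[\partial_v\tau(\theta)]\big)^2\leq\E[(\hat\tau-\tau(\theta))^2]
\bigg(\E\sum_{s\colon K_s\geq1}\Big(\sum_iv_i\mathsf M_i(K_s,\bar X_s)\Big)^2+4\int(\partial_v\sqrt p)^2\bigg),
\]
where all expectations include the average over $\theta$.
\end{lemma}

\begin{proof}
Clipping $\hat\tau$ to a bounded interval that contains the values of $\tau$ on the support of $p$ can only lower the error. So assume $\hat\tau$ bounded.

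Suppose first that $T\leq n$. The sampling rule does not depend on $\theta$, so the likelihood ratio of the observations with respect to $F_\circ$ is $\prod_s(f_\theta*g_{K_s})(\bar X_s)/(f_\circ*g_{K_s})(\bar X_s)$. This is a polynomial in $\theta$ with bounded coefficients. Its logarithmic derivative along $v$ is $S=\sum_sm^s_n$, where $m^s_t$ is the conditional mean, given $\theta$ and the first $t$ steps, of $\sum_iv_i\psi_i'/f_\theta$ evaluated at the loss of scenario $s$. Indeed, the losses remain independent given these data, and each conditional law depends only on the observations of its own scenario.

Given $\theta$, each $(m^s_t)_t$ is a bounded martingale. It starts at $0$, because $\int\psi_i'=0$. At most one of these martingales moves at each step, so they are orthogonal. Hence $\E[S|\theta]=0$ and $\E[S^2]=\E\sum_s(m^s_n)^2$. Integration by parts in $\theta$ gives
\[
\E\big[(\hat\tau-\tau(\theta))(S+\partial_v\ln p(\theta))\big]=\E[\partial_v\tau(\theta)],
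\]
and the Cauchy--Schwarz inequality concludes, as in~\cite{GL}.

In general, stop the algorithm at step $n$, return $0$ if it is unfinished, and let $n\to\infty$. Dominated convergence applies, since the error is bounded and the sum over $s$ is at most a constant times $T$.
\end{proof}

\begin{lemma}\label{lmm:kernel}
Let $\cJ$ be a compact interval and $\cJ^+=\cJ+[-1,1]$. Let $f$ be a pdf with $f\geq c>0$ on $\cJ^+$. For all $K\geq1$, $f*g_K\geq c\int_0^1g_1$ on $\cJ^+$, and
\[
|g_K'(x-y)|\leq\frac2c\,(f*g_K)(x),\qquad y\in\cJ,\ x\notin\cJ^+ .
\]
\end{lemma}

\begin{proof}
If $x\in\cJ^+$, one of $[x-1,x]$ and $[x,x+1]$ lies in $\cJ^+$, which gives the first claim. For the second one, assume by symmetry that $z=x-y>1$. Integrating over $[y+\frac12,y+1]$ gives $(f*g_K)(x)\geq\frac c2g_K(z-\frac12)$. With $\lambda=K/\sigma^2$,
\[
\frac{|g_K'(z)|}{g_K(z-\frac12)}=\lambda z\e^{-\lambda(z-1/4)/2}\leq\lambda z\e^{-3\lambda z/8}\leq1.\qedhere
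\]
\end{proof}

\begin{lemma}\label{lmm:hide}
The lower bounds of Theorems~\ref{thm:curve} and~\ref{thm:set} also hold for algorithms that may evaluate $\varphi(Y_s,Z_j)$ at any pair of i.i.d.\ draws, each draw being revealed when first used.
\end{lemma}

\begin{proof}
Both bounds use only Gaussian inner noise. Let $Y,Z$ be uniform on $[0,1)$, let $\Phi$ be the standard Gaussian cdf and let $\{\cdot\}$ denote the fractional part. For an integer $N$ and shifts $U_a,U_{a,b}\in[0,1)$, $0\leq a,b<N$, put almost everywhere
\[
\varphi(y,z)=F^{-1}\big(\{Ny+U_{\lfloor Ny\rfloor}\}\big)+\sigma\Phi^{-1}\big(\{Nz+U_{\lfloor Ny\rfloor,\lfloor Nz\rfloor}\}\big).
\]
For all shifts, this model has loss cdf $F$ and inner noise $\mathcal N(0,\sigma^2)$. Now draw the shifts independently and uniformly. Outside an event of probability at most $n^2/N$, the first $n$ draws of $Y$ lie in distinct cells, and so do those of $Z$. Given such draws, the array $(\varphi(Y_s,Z_j))_{s,j\leq n}$ has the law of $(X^s+\sigma G^{s,j})$, with independent $X^s\sim F$ and $G^{s,j}\sim\mathcal N(0,1)$.

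Feed the given algorithm with dummy uniform draws, and with a fresh observation of scenario $s$ for each new pair $(s,j)$. This defines an algorithm in the sense of the Introduction. Its first $n$ steps are within total variation distance $n^2/N$ of those of the original one. Letting $N\to\infty$, it inherits the cost and error bounds for $\E[T\wedge n]$ and $\E[(\text{loss}\wedge n)\one_{T\leq n}]$. Monotone convergence in $n$ concludes.
\end{proof}

\section{Proof of Theorem~\ref{thm:design}}
\label{prf:design}

We write $\kappa=\kappa_r$. The positive constants $c,C$ depend only on $r$.

\step{Step 1. Bounds on $\kappa$.}
For any measure $\nu$ on $(0,\infty)$, the integral $\int_0^\infty2u\,\cI_\nu(u)\dd u$ is its total mass. The Cauchy--Schwarz inequality thus gives, for any design,
\[
\cV(\nu)\geq2\Big(\int_0^1k(u)u^{-1/2}\dd u\Big)^2>0 .
\]
For $r=2$, this bound is $2(8/5)^2=5.12$. For $b>0$, the design proportional to $t^{-1}(t-b)^{-1/4}\one_{t>b}\dd t$ has $\cI_\nu(u)=b^{1/4}u^{-3/2}\e^{-bu^2}/\Gamma(\frac14)$, with Euler's Gamma function. Hence $\kappa<\infty$. For $r=2$, expanding the exponential gives
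\[
\cV(\nu)=\frac{\Gamma(\frac14)}{b^{1/4}}\sum_{i\geq0}\frac{b^i}{i!}\,\frac8{(2i+\frac12)(2i+\frac52)(2i+\frac92)} .
\]
At $b=\frac32$, the prefactor is below $3.2762$, the first six terms sum to less than $1.6321$, and the others sum to less than $10^{-4}$. This proves (iv).

\step{Step 2. Existence and uniqueness.}
For $u>0$, the function $t\mapsto t\e^{-tu^2}$ is continuous on $[0,\infty]$ and vanishes at both ends. By Fatou's lemma, $\cV$ is lower semicontinuous on the compact set of probability measures on $[0,\infty]$, so it has a minimizer $\nu_\star$ there. The minimizer charges neither end, since removing such mass and renormalizing would lower $\cV$. By the strict convexity of $x\mapsto1/x$, all minimizers have the same function $\cI:=\cI_{\nu_\star}$ on $(0,1)$. They coincide by the uniqueness of Laplace transforms.

\step{Step 3. Optimality conditions.}
For $s,t>0$, homogeneity gives $\cV(\nu_\star+s\delta_t)\geq\kappa/(1+s)$, that is,
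\[
\int_0^1\frac{k(u)^2\,t\e^{-tu^2}}{u^2\,\cI(u)\big(\cI(u)+st\e^{-tu^2}\big)}\dd u\leq\frac\kappa{1+s}.
\]
Letting $s\downarrow0$ yields \eqref{eq:equiv}. Since $\int D\dd\nu_\star=\cV(\nu_\star)=\kappa$, we have $D=\kappa$ on the support of $\nu_\star$. By \eqref{eq:equiv}, $a(u)^2u^2$ is integrable on $(0,1)$. So $D$ is entire with $D(0)=0$, and $\{D=\kappa\}$ has finitely many points in each bounded set. If $\nu_\star$ had finite support, $\cI$ would be bounded and $\cV(\nu_\star)$ infinite. This proves (i).

The first identity in \eqref{eq:moments} is $\cV(\nu_\star)=\kappa$. The image of $\nu_\star$ under $t\mapsto\lambda^2t$ has value
\[
\frac1\lambda\int_0^\infty\frac{k(u/\lambda)^2}{u^2\cI(u)}\dd u ,
\]
which is minimal at $\lambda=1$. We may differentiate under the integral, as $u^{r-2}/\cI(u)$ is bounded on $(0,2]$. This gives $-\kappa+2r\int_0^1u^ra(u)\dd u=0$ and proves (ii).

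\step{Step 4. A priori bounds at coarse scales.}
Let $\mu(\mathrm{d}t)=t^{1/4}\nu_\star(\mathrm{d}t)$ and $G(y)=\exp(y-\e^y)$. Define
\[
Q(y)=\e^{3y/4}\cI(\e^{y/2})=\int(t\e^y)^{3/4}\exp(-t\e^y)\,\mu(\mathrm{d}t),
\qquad
\widetilde Q(y)=\int G(y+\ln t)\,\mu(\mathrm{d}t).
\]
The change of variable $u^2=\e^y$ gives
\begin{equation}\label{eq:DQ}
D(t)=\frac12\int_{-\infty}^0k(\e^{y/2})^2\,Q(y)^{-2}\,G(y+\ln t)\dd y .
\end{equation}
As $\cI$ decreases, $Q\leq\e^{3/4}Q(y)$ on $[y,y+1]$. So $\kappa\geq D(\e^{-y})\geq cQ(y)^{-2}$ for $y\leq-2$. By continuity, $Q\geq Q_{\min}>0$ on $(-\infty,0]$, that is, $\cI(u)\geq Q_{\min}u^{-3/2}$ on $(0,1]$.

For $x>0$, let $\cI_x(u)=\int_{[x,\infty)}t\e^{-tu^2}\nu_\star(\mathrm{d}t)$. Then $\cI_x\leq\cI$, and $\cI_x(u)\leq x\e^{-xu^2}\nu_\star([x,\infty))$ if $xu^2\geq1$. Splitting the next integral at $u^2=\lambda/x$, with $\lambda\geq1$,
\[
\kappa\,\nu_\star([x,\infty))=\int_0^1\frac{k(u)^2\,\cI_x(u)}{u^2\,\cI(u)^2}\dd u\leq C(\lambda/x)^{1/4}+C\e^{-\lambda}\nu_\star([x,\infty)).
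\]
Taking $\lambda$ large gives $\nu_\star([x,\infty))\leq Cx^{-1/4}$. Hence $\sup_{x>0}\mu([x,2x])<\infty$, and $Q$, $Q'$, $Q''$ and $\widetilde Q'$ are bounded on $\R$.

\step{Step 5. A dissipation estimate.}
Each $t_\ell$ maximizes $D$, so $D'(t_\ell)=0$. Differentiate \eqref{eq:DQ} with respect to $\ln t$ and integrate against $\mu$ on $(0,x]$, for $x>1$:
\[
\int_{-\infty}^0k(\e^{y/2})^2Q(y)^{-2}\int_{(0,x]}G'(y+\ln t)\,\mu(\mathrm{d}t)\dd y=0 .
\]
Since $|G'(y)|\leq C\e^{-|y|}$, Step~4 shows that the integrand has a bounded absolute integral on each of the regions $\{y<-\ln x,\ t\leq x\}$ and $\{-\ln x\leq y\leq0,\ t>x\}$, uniformly in $x$. Moreover, $1-k(\e^{y/2})^2$ is integrable on $(-\infty,0]$. Therefore
\begin{equation}\label{eq:flux}
\sup_{x>1}\bigg|\int_{-\ln x}^0Q^{-2}\widetilde Q'\dd y\bigg|<\infty .
\end{equation}
Recall that $s^{1/4}=c_0\int_0^\infty(1-\e^{-sw})w^{-5/4}\dd w$ for a constant $c_0>0$. Multiply by $s^{3/4}\e^{-s}$, take $s=t\e^y$ and $1+w=\e^z$, and integrate against $\mu$. For a constant $c_1$, this yields
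\[
\widetilde Q(y)=c_1Q(y)-\int_0^\infty\big(Q(y+z)-Q(y)\big)\rho(z)\dd z,
\qquad
\rho(z)=c_0\e^{-z}(1-\e^{-z})^{-5/4}.
\]
Note that $\rho'<0$. For a function $g$ with $g,g',g''$ bounded, integration by parts gives
\[
\mathcal Lg(y):=\int_0^\infty\big(g(y+z)-g(y)-zg'(y)\big)|\rho'(z)|\dd z
=\frac{\mathrm{d}}{\mathrm{d}y}\int_0^\infty\big(g(y+z)-g(y)\big)\rho(z)\dd z .
\]
Thus $\mathcal Lg$ has a bounded primitive, and $\widetilde Q'=c_1Q'-\mathcal LQ$. Choose $\Psi\in C^2(\R)$ with $\Psi''>0$ and $\Psi(s)=1/s$ for $s\geq Q_{\min}$. It is strongly convex on the range of $Q$. Hence, for $y\leq0$,
\[
Q^{-2}\widetilde Q'=-c_1(\Psi\circ Q)'+\Psi'(Q)\mathcal LQ
\leq-c_1(\Psi\circ Q)'+\mathcal L(\Psi\circ Q)-c\int_0^\infty\big(Q(y+z)-Q(y)\big)^2|\rho'(z)|\dd z .
\]
The first two terms on the right have bounded primitives. By \eqref{eq:flux},
\[
\int_{-\infty}^0\int_0^\infty\big(Q(y+z)-Q(y)\big)^2|\rho'(z)|\dd z\dd y<\infty .
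\]

\step{Step 6. Conclusion.}
Since $Q$ is Lipschitz, the last bound implies $Q(y+z)-Q(y)\to0$ as $y\to-\infty$, for each $z>0$. As $Q\geq Q_{\min}$ there, the Laplace transform $s\mapsto\sum_\ell p_\ell t_\ell\e^{-st_\ell}=s^{-3/4}Q(\ln s)$ is regularly varying at $0$ with index $-\frac34$. By Karamata's Tauberian theorem~\cite[Theorem~1.7.1]{BGT}, $U(t)=\sum_{t_\ell\leq t}p_\ell t_\ell$ then satisfies $U(\lambda t)/U(t)\to\lambda^{3/4}$ as $t\to\infty$, for each $\lambda>0$. If $t_{\ell+1}>\lambda t_\ell$ with $\lambda>1$, this ratio equals $1$ at $t=t_\ell$, which can happen only finitely often. This proves (iii).\qed

\section{Proof of Theorem~\ref{thm:curve}}
\label{prf:curve}

Write $\kappa=\kappa_r$, $\cI=\cI_{\nu_\star}$ and $B=B(\eps)$. Define $W$ and $\Sigma$ by
\begin{equation}\label{eq:scales}
\frac{R^2}{W^{2r}}=\frac{\eps^2}{2r+1},
\qquad
\Sigma:=\frac{\kappa\sigma^2W}{\pi B}=\frac{2r\,\eps^2}{2r+1}.
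\end{equation}
Then $W\to\infty$ and $B\asymp W^{2r+1}$. Fix a small $\eta>0$. Limits and the symbols $O(\cdot)$, $o(\cdot)$ refer to $\eps\downarrow0$ with $\eta$ fixed. The constants $c,C$ depend neither on $\eps$ nor on $\eta$. Since $\Cost^{\rm ad}\leq\Cost^{\rm pr}$, we bound $\Cost^{\rm pr}$ from above in Steps~1--2, and $\Cost^{\rm ad}$ from below in Steps~3--6.

\step{Step 1. A prescribed algorithm.}
By Dini's theorem, there is an $m$ such that $\sum_{\ell\leq m}p_\ell t_\ell\e^{-t_\ell u^2}\geq(1-\eta)\cI(u)$ on $[\eta^4,1]$. Simulate independently:
\begin{itemize}
\item for $1\leq\ell\leq m$, $\lceil Bp_\ell t_\ell/(\sigma^2W^2)\rceil$ scenarios with $\lceil\sigma^2W^2/t_\ell\rceil$ inner samples each;
\item for $0\leq j\leq\log_2W$, $\lceil\eta B2^{3j/2}/W^2\rceil$ scenarios with $\lceil\sigma^2W^24^{-j}\rceil$ inner samples each.
\end{itemize}
For small $\eps$, the cost is at most $(1+C\eta)B$. Let $\phi$ be the characteristic function of $X_0$, and set
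\[
N(\omega)=\sum_s\e^{-\sigma^2\omega^2/K_s},
\qquad
\hat\phi(\omega)=\frac1{N(\omega)}\sum_s\e^{-\sigma^2\omega^2/(2K_s)}\e^{\mathrm{i}\omega\bar X_s}.
\]
Then $\E[\hat\phi]=\phi$. The variances of the $\bar X_s$ are bounded over the class, so
\[
\E|\hat\phi(\omega)-\phi(\omega)|^2\leq\frac{1\wedge C\omega^2}{N(\omega)}.
\]
Let $k_\eta=1$ on $[0,\eta^4]$ and $k_\eta=k$ elsewhere. The algorithm returns the curve associated by Lemma~\ref{lmm:loss} with
\[
G(x)=\frac12-\frac1\pi\int_0^Wk_\eta(\omega/W)\,\frac{\operatorname{Im}\big(\e^{-\mathrm{i}\omega x}\hat\phi(\omega)\big)}\omega\dd\omega .
\]

\step{Step 2. Error of the prescribed algorithm.}
By Plancherel's identity,
\[
\E\|G-F\|_2^2\leq\frac1\pi\int_0^\infty\big(1-k_\eta(\omega/W)\big)^2\frac{|\phi(\omega)|^2}{\omega^2}\dd\omega
+\frac1\pi\int_0^Wk_\eta(\omega/W)^2\,\frac{1\wedge C\omega^2}{\omega^2N(\omega)}\dd\omega .
\]
We have $0\leq1-k_\eta(u)\leq u^r\one_{u>\eta^4}$. The part of $F_\circ^{(r)}$ at frequencies above $\eta^4W$ tends to $0$ in $L^2(\R)$. So the first term is at most $(R+o(1))^2W^{-2r}$, uniformly over the class.

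On $[\eta^4W,W]$, the first family of scenarios gives $N(\omega)\geq(1-\eta)B\,\cI(\omega/W)/(\sigma^2W^2)$. This range contributes at most $\Sigma/(1-\eta)$ to the second term. For $\omega\leq\eta^4W$, use the second family, with $j$ such that $2^j\leq W/(1\vee\omega)<2^{j+1}$. It gives $N(\omega)\geq c\eta BW^{-1/2}(1\vee\omega)^{-3/2}$. This range contributes at most
\[
\frac{CW^{1/2}}{\eta B}\int_0^{\eta^4W}\omega^{-1/2}\dd\omega\leq C\eta\Sigma .
\]
By \eqref{eq:scales}, $\E[\mathcal R(\hat\xi)]\leq(1+C\eta)\eps^2$ for small $\eps$. Replacing $\eps$ by $\eps/\sqrt{1+C\eta}$ and letting $\eta\downarrow0$ yields $\limsup\Cost^{\rm pr}(\eps)/B(\eps)\leq1$.

\step{Step 3. A family of perturbations.}
Choose a compact interval $\cJ$, split into cells $\cJ_m$ of common length $d$, such that
\[
\mathfrak m:=d\sum_mf_m\in[1-\eta,1],\qquad f_m=\inf_{\cJ_m}f_\circ .
\]
Let $\chi_m$ be smooth with compact support in the interior of $\cJ_m$, with $0\leq\chi_m\leq1$ and $\int_{\cJ_m}(1-\chi_m)\leq\eta d/2$. An index $i$ consists of a cell $m$, a frequency $\omega_i\in(2\pi/d)\mathbb N$ with $u_i:=\omega_i/W\in[\eta,1-\eta]$, and a choice between
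\[
e_i(x)=\sqrt{2/d}\,\cos(\omega_ix)\quad\text{and}\quad e_i(x)=\sqrt{2/d}\,\sin(\omega_ix).
\]
There are $O(W)$ indices, and the functions $e_i\one_{\cJ_m}$ are orthonormal. Put
\[
\psi_i=\chi_me_i,\qquad F_\theta=F_\circ+\sum_i\theta_i\psi_i,\qquad
a_i=\frac{\sigma^2f_m\,a(u_i)}B,\qquad s_i^2=\frac{a_i}{u_i^r}.
\]
The $u_i$ have spacing $2\pi/(dW)$. For any continuous function $g$, Riemann sums give
\begin{equation}\label{eq:riemann}
\sum_ia_i\,g(u_i)=\frac{\mathfrak m\Sigma}\kappa\Big(\int_\eta^{1-\eta}a(u)g(u)\dd u+o(1)\Big).
\end{equation}

\step{Step 4. A prior supported by the class.}
Let $q(\theta)=R^{-2}\sum_i\omega_i^{2r}\theta_i^2$, and let $p_0$ be the pdf of $\bigotimes_i\mathcal N(0,s_i^2)$. By \eqref{eq:riemann}, \eqref{eq:scales} and \eqref{eq:moments}, the mean of $q$ under $p_0$ tends to
\[
q_0=\frac{2r\,\mathfrak m}\kappa\int_\eta^{1-\eta}u^ra(u)\dd u<1 .
\]
Its variance is $O(1/W)$, because $\omega_i^{2r}s_i^2=O(1/W)$ uniformly in $i$. Fix $q_0<q_1<q_2<q_3<1$ and a smooth $H\colon\R\to[0,1]$, equal to $1$ below $q_1$ and to $0$ above $q_2$. Let $p=H(q)^2p_0/\mathcal Z$, where the normalizing constant $\mathcal Z$ tends to $1$. Uniformly in $i$,
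\begin{equation}\label{eq:prior}
\Pi_i:=4\int(\partial_i\sqrt p)^2=\frac1{\mathcal Z}\int\theta_i^2\Big(\frac{H(q)}{s_i^2}-\frac{4\omega_i^{2r}H'(q)}{R^2}\Big)^2p_0\leq\frac{1+o(1)}{s_i^2}.
\end{equation}
On $\Theta=\{q<q_3\}$, Leibniz's rule and orthogonality give
\[
\|F_\theta^{(r)}-F_\circ^{(r)}\|_2\leq\big(1+O(1/W)\big)R\sqrt{q_3},
\qquad
\|f_\theta-f_\circ\|_\infty\leq O(W)\sum_i|\theta_i|=O(W^{3/2-r}).
\]
Hence $f_\theta/f_\circ\to1$ uniformly on $\Theta\times\R$, and for small $\eps$ all these models satisfy Assumption~\ref{asp:gauss}.

\step{Step 5. Information per inner sample.}
We claim that, for small $\eps$,
\begin{equation}\label{eq:pointwise}
\sum_ia_i^2\,\mathsf M_i(K,x)^2\leq(1+C\eta)\frac{K\Sigma}B,
\qquad K\geq1,\ x\in\R,\ \theta\in\Theta .
\end{equation}
Since $\int|yg_K'(y)|\dd y=1$, we have, uniformly in $i$, $K$ and $x$,
\[
(\psi_i*g_K')(x)=\chi_m(x)(e_i*g_K')(x)+O(1).
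\]
The main term vanishes unless $x\in\cJ_m$. Its squares for the sine and the cosine of frequency $\omega$ add up to at most $(2/d)\omega^2\e^{-\sigma^2\omega^2/K}$. Put $t=\sigma^2W^2/K$. For $x\in\cJ_m$, the squared main terms, weighted by $a_i^2$, thus add up to at most
\[
f_m^2\,\frac{\sigma^2K}{B^2}\,\frac2d\sum_uta(u)^2u^2\e^{-tu^2}
\leq f_m^2\,\frac{\sigma^2KW}{\pi B^2}\big(D(t)+o(1)\big)
\leq(1+o(1))f_\circ(x)^2\,\frac{K\Sigma}B .
\]
Here $u$ runs over the distinct values of $u_i$, and we used \eqref{eq:equiv}. The $o(1)$ is uniform in $t$, because the functions $u\mapsto tu^2\e^{-tu^2}$, $t>0$, are uniformly bounded and uniformly Lipschitz on $[\eta,1-\eta]$. Also, $\sum_ia_i^2=O(W/B^2)=O(\Sigma/B)$. Minkowski's inequality now gives
\[
\Big(\sum_ia_i^2(\psi_i*g_K')(x)^2\Big)^{\frac12}\leq\Big((1+o(1))f_\circ(x)+O(K^{-\frac12})\Big)\Big(\frac{K\Sigma}B\Big)^{\frac12}.
\]
On $\cJ^+$, $f_\circ$ is bounded away from $0$ and $f_\circ*g_K\to f_\circ$ uniformly as $K\to\infty$. Hence there is a $K_0$, independent of $\eps$, such that \eqref{eq:pointwise} holds for $K\geq K_0$ and $x\in\cJ^+$.

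If $K<K_0$ or $x\notin\cJ^+$, Lemma~\ref{lmm:kernel} bounds $|g_K'(x-y)|/(f_\theta*g_K)(x)$ uniformly in $y\in\cJ$. By Bessel's inequality,
\[
\sum_i(\psi_i*g_K')(x)^2\leq\int_\cJ g_K'(x-y)^2\dd y .
\]
The left side of \eqref{eq:pointwise} is then $O(\max_ia_i^2)=O(B^{-2})=o(\Sigma/B)$. The claim follows.

\step{Step 6. Conclusion.}
Take any algorithm of finite cost $\mathcal C$ with $\E[\mathcal R(\hat\xi)]\leq\eps^2$ over the class, and let $\hat F$ be as in Lemma~\ref{lmm:loss}. Draw $\theta$ from $p$ and set $J_i=\E\sum_s\mathsf M_i(K_s,\bar X_s)^2$. Summing \eqref{eq:pointwise} over the scenarios gives
\begin{equation}\label{eq:budget}
\sum_ia_i^2J_i\leq(1+C\eta)\,\Sigma\,\mathcal C/B .
\end{equation}
Let $\tau_i(\theta)=\int_{\cJ_m}(F_\theta-F_\circ)e_i$ and $\hat\tau_i=\int_{\cJ_m}(\hat F-F_\circ)e_i$. Then $\partial_i\tau_i=\int\chi_me_i^2\geq1-\eta$. We apply Lemma~\ref{lmm:loss}, Bessel's inequality, Lemma~\ref{lmm:trees} along each coordinate, and the inequality $1/x\geq2a_i-a_i^2x$ for $x>0$:
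\[
\frac{\eps^2}{(1-\eta)^2}\geq\sum_i\frac1{J_i+\Pi_i}\geq\sum_i(2a_i-a_i^2\Pi_i)-\sum_ia_i^2J_i .
\]
By \eqref{eq:prior}, $a_i^2\Pi_i\leq(1+o(1))u_i^ra_i$. Dividing by $\Sigma$ and using \eqref{eq:scales}, \eqref{eq:riemann} and \eqref{eq:budget},
\[
(1+C\eta)\frac{\mathcal C}B\geq\frac{\mathfrak m}\kappa\int_\eta^{1-\eta}(2-u^r)a(u)\dd u-\frac{1+\frac1{2r}}{(1-\eta)^2}-o(1),
\]
where the $o(1)$ does not depend on the algorithm. By \eqref{eq:moments}, $\int_0^1(2-u^r)a(u)\dd u=(2+\frac1{2r})\kappa$. Letting $\eps\downarrow0$ and then $\eta\downarrow0$ gives $\liminf\Cost^{\rm ad}(\eps)/B(\eps)\geq1$.\qed

\section{Proof of Theorem~\ref{thm:set}}
\label{prf:set}

The constants, and the meaning of ``small $\eps$'', depend only on $\alpha_0$, $\delta$ and $\Lambda$. Put $\varrho=2^{-n}$, so that $\sqrt\eps/2\leq\varrho\leq\sqrt\eps$. For $I\in\cT_n$, let $j(I)$ be its generation and pick $\alpha_I\in I\cap A$. Steps~1--3 prove the lower bound and Steps~4--6 prove the upper bound.

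\step{Step 1. Perturbations indexed by the tree.}
Take $\sigma=1$ and $F_\circ=\Phi$, the standard Gaussian cdf. Let $c_0$ be the Lipschitz constant of $\Phi^{-1}$ on $[\alpha_0,1-\alpha_0]$. Fix a smooth $\psi$ with $\one_{[-2,2]}\leq\psi\leq\one_{[-3,3]}$. For an integer $n_0$ chosen below, let $n'=n-n_0$ and
\[
\psi_I(x)=\psi\big(2^{j(I)}(x-\Phi^{-1}(\alpha_I))/c_0\big),
\qquad
F_\theta=\Phi+\sum_{I\in\cT_{n'}}\theta_I\psi_I,
\qquad|\theta_I|<4\pi\eps .
\]
All supports lie in a compact interval $\cJ$ that depends only on $\alpha_0$. Since $\Phi^{-1}$ increases distances, the supports within one generation have bounded overlap. So, for $i=0,1,2$,
\[
\|(F_\theta-\Phi)^{(i)}\|_\infty\leq C(\alpha_0)\,\eps\sum_{j\leq n'}2^{ij}.
\]
Choose $n_0$ so that this is at most $\frac12$ for $i=2$. For $i=1$ it is $O(\sqrt\eps)$, and for $i=0$ it is $o(\varrho)$. For small $\eps$, it follows that $f_\circ/2\leq f_\theta\leq1$, that $f_\theta$ is $1$-Lipschitz, and that $|\xi_\alpha(\theta)-\Phi^{-1}(\alpha)|\leq c_0\varrho$ on $[\alpha_0,1-\alpha_0]$. Taylor's formula gives $\|F_{X_h}-F_\theta\|_\infty\leq h/2$. Thus Assumption~\ref{asp:gen} holds for $\Lambda$ large enough.

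If $\alpha\in I\cap A$, then $\psi_I(\xi_\alpha(\theta))=1$. Differentiating $F_\theta(\xi_\alpha(\theta))=\alpha$ gives
\begin{equation}\label{eq:slope}
\partial_{\theta_I}\xi_\alpha(\theta)=-1/f_\theta(\xi_\alpha(\theta))\leq-1 .
\end{equation}

\step{Step 2. Information per inner sample.}
Write $K=4^l$ with $l\geq0$ real. We claim that
\begin{equation}\label{eq:gen}
\sum_{I\colon j(I)=j}\mathsf M_I(K,x)^2\leq CK2^{-|j-l|},\qquad x\in\R .
\end{equation}
By the Cauchy--Schwarz inequality and the bounded overlap, the sum of the squared numerators has the two bounds
\[
\sum_I(\psi_I'*g_K)(x)^2\leq C4^j,
\qquad
\sum_I(\psi_I*g_K')(x)^2\leq C2^{-j}\int_\cJ g_K'(x-y)^2\dd y .
\]
For $x\in\cJ^+$, the denominator is bounded below by Lemma~\ref{lmm:kernel}. The first bound then gives \eqref{eq:gen} for $j\leq l$. The second gives it for $j>l$, as $\|g_K'\|_2^2\leq CK^{3/2}$. For $x\notin\cJ^+$, the second bound and Lemma~\ref{lmm:kernel} show that the left side of \eqref{eq:gen} is at most $C2^{-j}\leq CK2^{-|j-l|}$.

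\step{Step 3. Every algorithm induces a feasible allocation.}
Draw the $\theta_I$ independently with pdf proportional to $\cos^2(\theta_I/(4\eps))$ on $[-2\pi\eps,2\pi\eps]$. For this prior, $4\int(\partial_v\sqrt p)^2=|v|^2/(4\eps^2)$. Take an $\eps$-accurate algorithm of finite cost $\mathcal C$, write $K_s=4^{l_s}$, and define
\[
\beta_I=C_1\,\E\sum_s2^{|j(I)-l_s|/2}\,\mathsf M_I(K_s,\bar X_s)^2,
\qquad
C_1=\sup_{l\geq0}\sum_{j\geq0}2^{-|j-l|/2},
\qquad
b_I=\eps^2\beta_I+\tfrac14 .
\]
By \eqref{eq:gen}, $\sum_I\beta_I\leq C\mathcal C$. Fix $\alpha\in A$ and let $v_I=\one_{\alpha\in I}/b_I$. Each generation has one non-zero $v_I$, so the Cauchy--Schwarz inequality gives
\[
\E\sum_s\Big(\sum_Iv_I\mathsf M_I(K_s,\bar X_s)\Big)^2\leq\sum_Iv_I^2\beta_I .
\]
Lemma~\ref{lmm:trees} with $\tau=\xi_\alpha$, together with \eqref{eq:slope}, yields $(\sum_Iv_I)^2\leq\sum_Iv_I^2b_I=\sum_Iv_I$. Thus $\sum_{I\ni\alpha}1/b_I\leq1$ for all $\alpha\in A$. In particular $b_I\geq1$, so that $b_I\leq\frac43\eps^2\beta_I$. By Lemma~\ref{lmm:Gamma},
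\[
(1+\sqrt2)^{-2n_0}\,\Gamma_n(A)^2\leq\Gamma_{n'}(A)^2\leq\sum_Ib_I\leq C\eps^2\mathcal C .
\]

\step{Step 4. An unbiased local correction.}
Now take any model satisfying Assumption~\ref{asp:gen}. Note that $f\leq\sqrt\Lambda$, as for any $\Lambda$-Lipschitz pdf. For one scenario, let $S_i$ be the mean of its first $4^i$ cash flows and let $F_i$ be the cdf of $S_i$. Fix $j\geq1$ and a center $z\in\R$. With $q=1+\delta/2$, put
\[
w_i=2^{-i}2^{(j-i)/2},
\qquad
\pi_i=\min_{i'\leq i}\big(1+|S_{i'}-z|/w_{i'}\big)^{-q},
\qquad0\leq i\leq j .
\]
Draw an independent uniform variable $U$ and compute $S_0$. For $i=0,\dots,j-1$, compute $S_{i+1}$ only if $U\leq\pi_i$. Return the function
\[
\Delta_{j,z}(x)=\frac{\one_{U\leq\pi_{j-1}}}{\pi_{j-1}}\big(\one_{S_j\leq x}-\one_{S_{j-1}\leq x}\big).
\]
Its mean is $F_j(x)-F_{j-1}(x)$.

By Assumption~\ref{asp:gen}(iii), $\PP(|S_i-z|\leq u)\leq Cu$ for $u\geq w_i$. Since $q>1$, summing over dyadic shells gives $\E[\pi_i]\leq Cw_i$. For every $z$, the expected cost is therefore at most $1+C\sum_{i<j}4^iw_i\leq C2^j$.

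Next, suppose that $|x-z|\leq7\Lambda2^{-j}$, and let $\Xi=1+\sum_{i\leq j}|S_i-X_0|/w_i$. The Marcinkiewicz--Zygmund inequality gives $\E[|S_i-X_0|^{2q}|Y]^{1/(2q)}\leq C2^{-i}$, hence $\E[\Xi^{2q}|Y]\leq C$. If the two indicators differ, then $x$ lies between $S_{j-1}$ and $S_j$, so $1+2^j|X_0-x|\leq C\Xi$. As $w_i\geq2^{-j}$, we then have $|S_i-z|/w_i\leq C\Xi$ for all $i\leq j$, so $1/\pi_{j-1}\leq C\Xi^q$. Consequently,
\begin{equation}\label{eq:second}
\E[\Delta_{j,z}(x)^2]\leq C\,\E\big[\Xi^{2q}(1+2^j|X_0-x|)^{-q}\big]\leq C2^{-j}.
\end{equation}
For $j=0$, set $\Delta_{0,z}(x)=\one_{S_0\leq x}$, which satisfies the same cost and moment bounds.

\step{Step 5. The algorithm and its cost.}
As a pilot, simulate $\lceil4^n\ln(2/\eps)\rceil$ independent copies of $S_n$. Let $z_I$ be their empirical $\alpha_I$-quantile. Let $(b_I)$ be optimal in \eqref{eq:alloc}, so that $b_I\geq1$. For each $I\in\cT_n$, let $\bar\Delta_I$ be the average of $\lceil b_I\eps^{-2}2^{-j(I)}\rceil$ copies of $\Delta_{j(I),z_I}$, all on new scenarios. Since $\Gamma_n(A)\geq n+1$, the total expected cost is at most
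\[
C\eps^{-2}(n+1)+C\eps^{-2}\sum_Ib_I\leq C\eps^{-2}\Gamma_n(A)^2 .
\]
For $\alpha\in A$, let $I_0\supset\dots\supset I_n$ be the intervals of $\cT_n$ that contain it. Set
\[
x=z_{I_n},
\qquad
\hat F=\sum_{j=0}^n\bar\Delta_{I_j},
\qquad
\hat f=\frac1\Lambda\vee\frac{\hat F(x+\varrho)-\hat F(x)}\varrho,
\qquad
\tilde\xi_\alpha=x+\frac{\alpha-\hat F(x)}{\hat f}.
\]
The output $\hat\xi_\alpha$ is $\tilde\xi_\alpha$ clipped to $[-\Lambda,\Lambda]$.

\step{Step 6. Error of the algorithm.}
The empirical cdf of $N$ i.i.d.\ variables is uniformly within $\varrho$ of their cdf with probability at least $1-2\e^{-2N\varrho^2}$~\cite{Mas}. For the pilot, this event $\mathcal E$ has probability at least $1-\eps^2$. By the clipping, its complement contributes at most $4\Lambda^2\eps^2$ to the mean square error.

Condition on a pilot in $\mathcal E$. For small $\eps$, $|F(z_I)-\alpha_I|\leq\varrho+\Lambda\varrho^2\leq2\varrho$, so $|z_I-\xi_{\alpha_I}|\leq2\Lambda\varrho$ for every $I$. The map $\alpha\mapsto\xi_\alpha$ is $\Lambda$-Lipschitz on $[\alpha_0,1-\alpha_0]$. Hence $|x-\xi_\alpha|\leq3\Lambda\varrho$, and both $x$ and $x+\varrho$ are within $7\Lambda2^{-j}$ of $z_{I_j}$. At these two points, $\hat F$ has mean $F_n$, which is within $\Lambda\eps$ of $F$. By \eqref{eq:second} and \eqref{eq:alloc}, its variance there is at most $C\eps^2\sum_j1/b_{I_j}\leq C\eps^2$.

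Let $\bar f\geq\Lambda^{-1}$ be the mean value of $f$ between $x$ and $\xi_\alpha$. As $f$ is Lipschitz, $\hat f-\bar f$ has conditional $L^2$-norm at most $C(\varrho+\eps/\varrho)\leq C\varrho$. Finally,
\[
\tilde\xi_\alpha-\xi_\alpha=\frac{(x-\xi_\alpha)(\hat f-\bar f)+F(x)-\hat F(x)}{\hat f}
\]
has conditional $L^2$-norm at most $C(\varrho^2+\eps)\leq C\eps$. Thus $\sup_{\alpha\in A}\E[(\hat\xi_\alpha-\xi_\alpha)^2]\leq C_2^2\eps^2$ for a constant $C_2\geq1$. Running the algorithm with $\eps/C_2$ increases $n$ by a bounded amount. By Lemma~\ref{lmm:Gamma}, it multiplies the cost bound by a constant.\qed

\begin{thebibliography}{99}
\small

\bibitem{Bel} E.~Belitser. Pinsker bound under measurement budget constrain: optimal allocation. arXiv:1509.09286, 2015.

\bibitem{BL} E.~Belitser and B.~Levit. On minimax filtering over ellipsoids. \emph{Math. Methods Statist.} 4, 1995.

\bibitem{BGT} N.~H. Bingham, C.~M. Goldie and J.~L. Teugels. \emph{Regular Variation}. Cambridge University Press, 1987.

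\bibitem{BDM} M.~Broadie, Y.~Du and C.~C. Moallemi. Efficient risk estimation via nested sequential simulation. \emph{Management Sci.} 57, 2011.

\bibitem{CFL} S.~Cr\'epey, N.~Frikha and A.~Louzi. A multilevel stochastic approximation algorithm for value-at-risk and expected shortfall estimation. arXiv:2304.01207.

\bibitem{CFLP} S.~Cr\'epey, N.~Frikha, A.~Louzi and G.~Pag\`es. Asymptotic error analysis of multilevel stochastic approximations for the value-at-risk and expected shortfall. \emph{Electron. J. Probab.} 29, 2024. arXiv:2311.15333.

\bibitem{CFLS} S.~Cr\'epey, N.~Frikha, A.~Louzi and J.~Spence. Adaptive multilevel stochastic approximation of the value-at-risk. arXiv:2408.06531, version of April 2026.

\bibitem{DM} A.~Delaigle and A.~Meister. Density estimation with heteroscedastic error. \emph{Bernoulli} 14, 2008.

\bibitem{GH} M.~B. Giles and A.-L. Haji-Ali. Multilevel nested simulation for efficient risk estimation. \emph{SIAM/ASA J. Uncertain. Quantif.} 7, 2019.

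\bibitem{GL} R.~D. Gill and B.~Y. Levit. Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. \emph{Bernoulli} 1, 1995.

\bibitem{GR} T.~Gneiting and R.~Ranjan. Comparing density forecasts using threshold- and quantile-weighted scoring rules. \emph{J. Bus. Econom. Statist.} 29, 2011.

\bibitem{GJ} M.~B. Gordy and S.~Juneja. Nested simulation in portfolio risk measurement. \emph{Management Sci.} 56, 2010.

\bibitem{KW} J.~Kiefer and J.~Wolfowitz. The equivalence of two extremum problems. \emph{Canad. J. Math.} 12, 1960.

\bibitem{LV} J.~C.~H. Lee and P.~Valiant. Uncertainty about uncertainty: optimal adaptive algorithms for estimating mixtures of unknown coins. \emph{Proc. SODA}, 2021.

\bibitem{LP} V.~Lemaire and G.~Pag\`es. Multilevel Richardson--Romberg extrapolation. \emph{Bernoulli} 23, 2017.

\bibitem{Mas} P.~Massart. The tight constant in the Dvoretzky--Kiefer--Wolfowitz inequality. \emph{Ann. Probab.} 18, 1990.

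\bibitem{Ng} S.~P. Nguyen. Where curvature matters in adaptive estimation of nested expectations. arXiv:2612.50848.

\bibitem{Pin} M.~S. Pinsker. Optimal filtering of square-integrable signals in Gaussian noise. \emph{Probl. Inf. Transm.} 16, 1980.

\bibitem{RG} C.-H. Rhee and P.~W. Glynn. Unbiased estimation with square root convergence for SDE models. \emph{Oper. Res.} 63, 2015.

\bibitem{Wang} Y.~Wang, T.~Z. Baharav, Y.~Han, J.~Jiao and D.~Tse. Beyond the best: estimating distribution functionals in infinite-armed bandits. \emph{Proc. NeurIPS}, 2022. arXiv:2211.01743.

\bibitem{Opt} \emph{Optimized multi-level Monte Carlo parametrization and antithetic sampling for nested simulations}. Preprint, arXiv:2510.18995.

\bibitem{Rep} \emph{Replication counts for estimating a distribution of means}. Preprint, arXiv:2612.50815.

\end{thebibliography}

\end{document}
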